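# The Coherence Threshold of Constrained $L_q$-Type Covariance Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constrained $L_q$-type covariance estimator replaces convex penalties by non-convex ones that are closer to the rank and the support size. We ask how coherent the low-rank part of a strict factor model can be before the global minimizer misses it. For $q=1$, the threshold is known to be $1/2$. We prove that for every $q\in(0,1)$ it is at least $8/17$ and strictly smaller than $1/2$. Hence, every such exponent misses decompositions that both rank minimization and trace minimization identify. The threshold tends to $1/2$ as $q\to0$. As $q\to1$, it tends to the root $0.4863\ldots$ of $\mu^4-8\mu^2+12\mu-4$, so it jumps at $q=1$. The same number is the exact threshold for local optimality under the log-determinant, SCAD, MCP, and smoothed $L_q$ penalties.

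**Keywords:** covariance decomposition; Schatten quasi-norm; minimum trace factor analysis; coherence; exact recovery

**MSC:** 62H25; 90C26; 15A45

## 1. Introduction

In a factor model, the covariance matrix has the form $\Sigma=L^o+S^o$, where $L^o$ comes from the common factors and $S^o$ from the idiosyncratic errors. Given a sample covariance matrix $\widetilde\Sigma$ and $q\in(0,1)$, Wang, Kong, Wang, and Yang [1] estimate both parts by solving

$$\min_{L,S\succeq0}\ \frac12\|L+S-\widetilde\Sigma\|_F^2+\lambda_L\|L\|_q^q+\sum_{u\ne v}\lambda^S_{uv}|S_{uv}|^q. \tag{1}$$

Reference [1] analyzed stationary points, gave an algorithm, and compared several exponents by simulation. It did not examine whether the global minimizer is the right decomposition. We study this question for the strict factor model, in which $S^o$ is diagonal.

For $q=1$, the answer is governed by the coherence of $L^o$, the largest diagonal entry of the projection onto its range. References [2,3] gave incoherence conditions for general sparse errors. For diagonal errors, the convex method is minimum trace factor analysis, and Saunderson, Chandrasekaran, Parrilo, and Willsky [4] found the sharp condition: coherence below $1/2$ guarantees recovery, and no larger bound does. Reference [5] studied a relaxed convex version for noisy data.

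One would expect $q<1$ to do at least as well. If $\ell_1$ minimization recovers all vectors of a given sparsity, then so does $\ell_q$ minimization [6], and References [7,8] carried recovery conditions of this kind over to Schatten quasi-norms. Those conditions cover all matrices of a given rank. They cannot hold in factor analysis, where a rank-one diagonal matrix is indistinguishable from noise. We know of no earlier study of the coherence threshold for $q<1$, and the expectation turns out to be false.

Our results are the following.

- Coherence below $8/17$ guarantees exact recovery for every $q\in(0,1)$, whatever the dimension, rank, and eigenvalues.
- For every $q\in(0,1)$, there is a model of coherence below $1/2$ on which the minimizers of Problem (1) are inconsistent for $(L^o,S^o)$, however the penalties are tuned.
- We determine the limits of the threshold at both ends of $(0,1)$. The limit at $q=1$ is also the exact local threshold for a large class of concave penalties.

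Section 2 fixes the notation, and Section 3 relates Problem (1) to its noiseless form. Section 4 gives the recovery guarantees, and Section 5 gives the counterexamples and the main theorem. Section 6 discusses the results. All proofs are in Section 7.

## 2. Notations and Preliminaries

For $X\succeq0$, write $\|X\|_q^q=\operatorname{tr}X^q$. Given $L\succeq0$, let $P$ be the orthogonal projection onto its range, and let $Q=I-P$. The coherence of $L$ is $\mu(L)=\max_uP_{uu}$.

A diagonal matrix $D=\operatorname{Diag}(d)$ is *admissible* for $L$ if $L+D\succeq0$. Its positive and negative parts are $D_+,D_-\succeq0$, and we put

$$\Phi_q(L,D)=\|L+D\|_q^q-\|L\|_q^q.$$

Let $t_*=0.7166\ldots$ be the positive root of $t^4+2t^3=1$, and define

$$\mu_*=1-t_*^2=\frac{2t_*}{(1+t_*)^2}=0.4863\ldots,\qquad b_*=t_*^2+2t_*\in(1,2). \tag{2}$$

Eliminating $t_*$ gives $\mu_*^4-8\mu_*^2+12\mu_*-4=0$.

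We use eigenvalue interlacing, the Schur–Horn theorem, and the operator monotonicity of $x^q$; see [9]. The next two lemmas are standard. The upper bound in the first is Rotfel'd's inequality, and the second is an application of Douglas's factorization lemma [10].

**Lemma 1.** *If $q\in(0,1)$ and $L,\Delta\succeq0$, then*

$$\|Q\Delta Q\|_q^q\le\|L+\Delta\|_q^q-\|L\|_q^q\le\|\Delta\|_q^q.$$

**Lemma 2.** *Let $D$ be admissible for $L$, and put $Z=D_-^{1/2}$. There is a matrix $Y$ such that*

$$QY=QZ,\qquad ZY=0,\qquad YY^T\preceq D_+.$$

## 3. Exact Decomposition with $L_q$-Type Regularization

With $\gamma_{uv}=\lambda^S_{uv}/\lambda_L$, the noiseless form of Problem (1) is

$$\min_{L,S\succeq0}\ \|L\|_q^q+\sum_{u\ne v}\gamma_{uv}|S_{uv}|^q\quad\text{s.t.}\quad L+S=\Sigma. \tag{3}$$

**Definition 1.** *Let $q\in(0,1]$. A matrix $L\succeq0$ is $q$-recoverable if $\Phi_q(L,D)>0$ for every admissible $D\ne0$. The coherence threshold $\mu_q$ is the infimum of $\mu(L)$ over the matrices $L\succeq0$, of all sizes, that are not $q$-recoverable.*

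Proposition 3.1 and Theorem 4.2 of [4] state that $\mu_1=1/2$. The next proposition shows that Definition 1 describes the behavior of the estimator.

**Proposition 1.** *Let $q\in(0,1)$ and $\Sigma=L^o+S^o$, where $L^o,S^o\succeq0$ and $S^o$ is diagonal.*

*(i) If $L^o$ is $q$-recoverable and all $\gamma_{uv}>1$, then $(L^o,S^o)$ is the unique solution of Problem (3).*

*(ii) Suppose that $L^o$ is $q$-recoverable and that $\widetilde\Sigma$ is computed from $n$ independent observations of a fixed distribution with covariance $\Sigma$ and finite fourth moments. If $\lambda_L\to0$, $n\lambda_L\to\infty$, and $\lambda^S_{uv}\ge2\lambda_L$, then the global minimizers of Problem (1) converge to $(L^o,S^o)$ in probability.*

*(iii) Suppose that $\Phi_q(L^o,D)<0$ for an admissible $D\prec S^o$. Then, a fixed neighborhood of $(L^o,S^o)$ contains no global minimizer of Problem (1), for any $\widetilde\Sigma$, any $\lambda_L>0$, and any $\lambda^S_{uv}\ge0$.*

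*(iv) If $\mu(L^o)<1/2$, then $\operatorname{rank}(L^o+D)>\operatorname{rank}L^o$ for every diagonal $D\ne0$.*

Part (iv) is an elementary identifiability statement. Together with [4], it shows that below coherence $1/2$, the true decomposition uniquely minimizes both the rank and the trace among decompositions with diagonal errors.

## 4. Sufficient Recovery Conditions

The first guarantee holds for all exponents.

**Theorem 1.** *Let $q\in(0,1)$, $m=1+1/q$, and*

$$\kappa=\Big(1-\frac2{3m}\Big)^m+\frac12\Big(1+\frac1{3m}\Big)^m.$$

*For every $L\succeq0$ and every admissible $D$,*

$$\Phi_q(L,D)\ge\big[1-(1+\kappa^q)\mu(L)\big]\,\|D_++2D_-\|_q^q. \tag{4}$$

*Consequently,*

$$\mu_q\ge\frac1{1+\kappa^q}\ge\max\Big\{\frac8{17},\ \frac1{1+1.22^q}\Big\}.$$

For the exponent $q=1/2$ recommended in [1], we have $\kappa=843/729$, and hence, $\mu_{1/2}>0.481$.

Near $q=1$, the penalty is almost linear on each scale, but its slope at a very large eigenvalue can be negligible. The relevant objective is therefore a trace in which directions inside the range of $L$ are discounted. The next lemma treats all such discounts at once.

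**Lemma 3.** *If $D$ is admissible for $L$ and $0\preceq K\preceq P$, then*

$$\mu_*\operatorname{tr}[(I-K)D]\ge\operatorname{tr}[(\mu_*I-P)(D_++b_*D_-)].$$

Applying this lemma on every scale gives the second guarantee.

**Theorem 2.** *For every $q\in(0,1)$, we have $\mu_q\ge\mu_*-6(1-q)/q$.*

## 5. The Coherence Threshold

### 5.1. Construction of Counterexamples

For $\ell\in(0,1)$, let $P_\ell$ be the projection onto $(\sqrt\ell,\sqrt{1-\ell})^T$. Reference [4] used this projection, with $\ell>1/2$, to show that trace minimization can fail. We lower the coherence of that example by mixing it with other blocks. The three types of blocks $(P,D)$ at scale $a>0$ are

$$\text{type 1: }\big(P_\ell,\ a\operatorname{Diag}(-1,y)\big),\qquad\text{type 2: }\big(P_k,\ a\operatorname{Diag}(-1,z)\big),\qquad\text{type 3: }(0,\ a).$$

The last type has size one. The parameters satisfy

$$0<k<\mu\le\tfrac12,\qquad1-\mu<\ell<1,\qquad\frac{1-\ell}\ell<y<1,\qquad z>\frac{1-k}k. \tag{5}$$

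Define

$$\rho=\frac{\ell-\mu}{\mu-k},\qquad\sigma=\frac{\rho(1-k-\mu)z^q-(\ell+\mu-1)y^q}{\mu}. \tag{6}$$

For a direct sum of blocks, let $w_i$ be the sum of $a^q$ over its blocks of type $i$.

**Lemma 4.** *Let $q\in(0,1]$, assume (5), and take $\mu'>\mu$ and $\sigma'>\sigma$. There are a finite direct sum $(P,D)$ of blocks and an orthogonal matrix $O$ commuting with $D$ such that*

$$\max_u(OPO^T)_{uu}<\mu',\qquad w_2<2\rho w_1,\qquad w_3<\sigma'w_1.$$

In the counterexamples, type 1 blocks lower the objective. Type 2 blocks carry very large eigenvalues, so they cost almost nothing when $q<1$. Type 3 blocks absorb the remaining excess of coherence.

**Theorem 3.** *(i) For every $q\in(0,1)$, there are $L\succeq0$ and an admissible $D$ with $\mu(L)<1/2$ and $\Phi_q(L,D)<0$.*

*(ii) For every $\mu'>\mu_*$ and all $q<1$ sufficiently close to $1$, one can also require $\mu(L)<\mu'$.*

Proposition 1(iii) applies to these matrices with $S^o$ a large multiple of the identity. Combining Theorems 1–3 gives the main result.

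**Theorem 4.** *For every $q\in(0,1)$, we have $8/17\le\mu_q<1/2=\mu_1$. Moreover,*

$$\lim_{q\downarrow0}\mu_q=\frac12,\qquad\lim_{q\uparrow1}\mu_q=\mu_*.$$

### 5.2. Smoothed Penalties

Let $f:[0,\infty)\to\mathbb R$ be concave and continuously differentiable, with $0<f'(0)<\infty$ and $f'(x)\to0$ as $x\to\infty$. Examples are $(x+\varepsilon)^q$, the log-determinant penalty $\log(x+\varepsilon)$ of [11], SCAD, and MCP. Consider

$$\min_D\ \operatorname{tr}f(L+D)\quad\text{s.t. }D\text{ is admissible for }L. \tag{7}$$

**Theorem 5.** *For every such $f$, the following statements hold.*

*(i) If $\mu(L)<\mu_*$, then $D=0$ is a strict local minimizer of Problem (7).*

*(ii) For every $\mu'>\mu_*$, there is an $L\succeq0$ with $\mu(L)<\mu'$ for which Problem (7) has a feasible direction of strictly negative derivative at $D=0$.*

In particular, above $\mu_*$, the reweighted trace iteration of [11] can leave an exact solution supplied by trace minimization.

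## 6. Discussion and Conclusions

The $L_q$ penalty lies between the rank and the trace, but its coherence threshold is smaller than both of theirs. The loss is less than $0.03$ for every $q$. It vanishes as $q\to0$ and tends to $1/2-\mu_*$ as $q\to1$. The cause is the coexistence of strong and weak factors: perturbing a strong factor is almost free, and this freedom can be spent on shrinking a weak one.

We have not determined $\mu_q$ for an individual $q\in(0,1)$. We expect that $\mu_q\ge\mu_*$ throughout this interval, but the uniform bound proved here is $8/17$. Theorems 1–4 concern global minimizers, and they do not describe the stationary point reached by a particular algorithm.

## 7. Proof

**Proof of Lemma 1.** We have

$$\frac{\det(I+L+\Delta)}{\det(I+L)}=\det\big(I+\Delta^{1/2}(I+L)^{-1}\Delta^{1/2}\big).$$

Since $Q\preceq(I+L)^{-1}\preceq I$, this ratio lies between $\det(I+Q\Delta Q)$ and $\det(I+\Delta)$. Apply this to $(L/s,\Delta/s)$, take logarithms, and integrate against $s^{q-1}ds$. The claim follows because $\int_0^\infty\log(1+x/s)s^{q-1}ds$ is a positive constant times $x^q$. $\square$

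**Proof of Lemma 2.** Since $QDQ=Q(L+D)Q\succeq0$, we have $QD_-Q\preceq QD_+Q$. By [10], $AA^T\preceq BB^T$ implies $A=B\Gamma$ for a contraction $\Gamma$. Thus, $QZ=QD_+^{1/2}\Gamma$, and $Y=D_+^{1/2}\Gamma$ has all three properties. $\square$

**Proof of Proposition 1.** (i) For a feasible pair $(L,S)$, put

$$R=\sum_{u<v}|S_{uv}|\big(e_u+\operatorname{sign}(S_{uv})e_v\big)\big(e_u+\operatorname{sign}(S_{uv})e_v\big)^T.$$

This matrix is positive semi-definite and agrees with $S$ off the diagonal. Hence, $L+R-L^o$ is admissible for $L^o$. Recoverability and Lemma 1 give

$$\|L^o\|_q^q\le\|L+R\|_q^q\le\|L\|_q^q+2^{q-1}\sum_{u\ne v}|S_{uv}|^q.$$

If $S$ is not diagonal, the right side is strictly smaller than the objective of Problem (3). If $S$ is diagonal, the first inequality is strict unless $L=L^o$.

(ii) Comparing a global minimizer $(\widehat L,\widehat S)$ with $(L^o,S^o)$ gives

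$$\frac{\|\widehat L+\widehat S-\widetilde\Sigma\|_F^2}{2\lambda_L}+\|\widehat L\|_q^q+2\sum_{u\ne v}|\widehat S_{uv}|^q\le\|L^o\|_q^q+\frac{\|\Sigma-\widetilde\Sigma\|_F^2}{2\lambda_L}.$$

The last term is $O_P(1/(n\lambda_L))$. Every subsequence therefore has a further subsequence on which this term tends to zero almost surely. There, $\widehat L+\widehat S\to\Sigma$, so both positive semi-definite summands are bounded. Each accumulation point is feasible for Problem (3) with $\gamma_{uv}=2$ and has objective at most $\|L^o\|_q^q$. By (i), it equals $(L^o,S^o)$.

(iii) Put $D'=D+\eta I$, with $\eta>0$ so small that $D'\prec S^o$ and $\Phi_q(L^o,D')<0$. Then, $L^o+D'\succ0$. For every feasible $(L,S)$ near $(L^o,S^o)$, the pair $(L+D',S-D')$ is feasible and, by continuity, has a smaller Schatten term. The other terms of Problem (1) are unchanged.

(iv) Let $J$ be the support of $d$, and let $e$ be the dimension of the intersection of the ranges of $L^o$ and $D$. Then, $e\le\sum_{u\in J}P_{uu}<|J|/2$. Concatenating eigenbases of the two ranges gives $L^o+D=U\Lambda U^T$, where $\Lambda$ is invertible of order $\operatorname{rank}L^o+|J|$ and $U$ has nullity $e$. Sylvester's inequality yields $\operatorname{rank}(L^o+D)\ge\operatorname{rank}L^o+|J|-2e$. $\square$

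**Proof of Theorem 1.** Take $Y$ and $Z$ from Lemma 2, and define

$$\Delta_-=\tfrac13(2Z+Y)(2Z+Y)^T,\qquad\Delta_+=\tfrac13(2Y+Z)(2Y+Z)^T+D_+-YY^T.$$

Both matrices are positive semi-definite, and $\Delta_+-\Delta_-=D$. Since $QY=QZ$, we have $Q\Delta_+Q=Q(D_++2D_-)Q$. Put $H=(D_++2D_-)^q$. Apply the two bounds of Lemma 1 to the two sides of $(L+D)+\Delta_-=L+\Delta_+$. This gives

$$\Phi_q(L,D)\ge\|Q(D_++2D_-)Q\|_q^q-\|\Delta_-\|_q^q\ge\operatorname{tr}(QH)-\|\Delta_-\|_q^q, \tag{8}$$

where the second step is Jensen's inequality in an eigenbasis of the compression to the range of $Q$. We claim that

$$\|\Delta_-\|_q^q\le\kappa^q\operatorname{tr}(PH). \tag{9}$$

Since $H$ is diagonal, (8) and (9) imply (4).

To prove (9), set $A=Y^TY$, $B=D_-$, $V=Z-Y$, and $N=V^TV=A+B$. As $QV=0$, we have $P\succeq VN^\dagger V^T$, where $N^\dagger$ is the pseudoinverse. Moreover,

$$V^THV=Y^TD_+^qY+2^qB^{1+q}\succeq A^{1+q}+2^qB^{1+q},$$

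because $D_+^q\succeq(YY^T)^q$. Let $a_i$ and $b_i$ be the diagonal entries of $A$ and $B$ in an eigenbasis of $N$, omitting the indices with $a_i+b_i=0$. The matrices $\Delta_-$ and $(A+4B)/3$ have the same eigenvalues. Jensen's inequality therefore gives

$$\operatorname{tr}(PH)\ge\sum_i\frac{a_i^{1+q}+2^qb_i^{1+q}}{a_i+b_i},\qquad\|\Delta_-\|_q^q\le\sum_i\Big(\frac{a_i+4b_i}3\Big)^q.$$

For $a,b\ge0$, the weighted arithmetic–geometric mean inequality and Hölder's inequality with exponents $m$ and $1+q$ yield

$$(a+b)\Big(\frac{a+4b}3\Big)^q\le\Big[\Big(1-\frac2{3m}\Big)a+\Big(1+\frac1{3m}\Big)b\Big]^{1+q}\le\kappa^q\big(a^{1+q}+2^qb^{1+q}\big).$$

This proves (9).

It remains to bound $\kappa=\kappa(m)$ for $m\ge2$. First, $\kappa\le e^{-2/3}+e^{1/3}/2<1.22$. Next, with $x=a/m>-1$,

$$\frac{d}{dm}\Big(1+\frac am\Big)^m=(1+x)^m\Big[\log(1+x)-\frac x{1+x}\Big]\le e^a\frac{x^2}{1+x}.$$

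Thus, $\kappa'(m)\le e^{-2/3}/6+e^{1/3}/84<1/8$. Since $\kappa(2)=9/8$ and $\log(9/8)\ge1/9$,

$$\kappa(m)\le\frac98+\frac{m-2}8\le\Big(\frac98\Big)^{m-1}.$$

As $q=1/(m-1)$, we conclude that $\kappa^q\le9/8$. $\square$

**Proof of Lemma 3.** Write $t=t_*$, and take $Y$ and $Z$ from Lemma 2. We start from

$$\operatorname{tr}\big[(P-K)(Y+tZ)(Y+tZ)^T\big]+\operatorname{tr}\big[K(tY+Z)(tY+Z)^T\big]\ge0.$$

Since $1-t^2=\mu_*$, the left side equals

$$\operatorname{tr}[(P-\mu_*K)YY^T]+\operatorname{tr}[(t^2P+\mu_*K)D_-]+2t\operatorname{tr}(ZPY).$$

Here, $ZPY=-ZQY=-ZQZ$. Also, $P-\mu_*K\succeq0$, so replacing $YY^T$ by $D_+$ can only increase the expression. Hence,

$$\mu_*\operatorname{tr}(KD)\le\operatorname{tr}(PD_+)+b_*\operatorname{tr}(PD_-)-2t\operatorname{tr}D_-.$$

Subtract both sides from $\mu_*\operatorname{tr}D$, and use $2t=\mu_*(1+b_*)$, which follows from (2). $\square$

**Proof of Theorem 2.** Suppose that $\eta=\mu_*-\mu(L)>0$. Let $D$ be admissible, $M=L+D$, and $g(x)=x/(1+x)$. Put $E=\{u:|d_u|\le1\}$, and let $j$ be the number of remaining indices. A subscript $E$ denotes the corresponding principal submatrix. Since $g$ is increasing with values in $[0,1]$, interlacing gives

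$$\operatorname{tr}g(M)-\operatorname{tr}g(L)\ge\operatorname{tr}g(M_E)-\operatorname{tr}g(L_E)-j.$$

With $G=(I+L_E)^{-1}$, the resolvent identity gives

$$\operatorname{tr}g(M_E)-\operatorname{tr}g(L_E)=\operatorname{tr}\big[GD_EG-GD_E(I+M_E)^{-1}D_EG\big]\ge\operatorname{tr}(G^2D_E)-\|D_E\|_F^2.$$

Let $P'$ be the projection onto the range of $L_E$. The matrix $P_E$ has the same range and satisfies $0\preceq P_E\preceq I$. Thus, $P'\succeq P_E$, and

$$\operatorname{tr}(P'-P_E)\le\operatorname{tr}P-\operatorname{tr}P_E\le j.$$

Apply Lemma 3 to $L_E$, $D_E$, and $K=I-G^2$, noting that $0\preceq K\preceq P'$. For $u\in E$, the entry $(D_++b_*D_-)_{uu}$ lies in $[|d_u|,2]$. It follows that

$$\operatorname{tr}(G^2D_E)\ge\frac1{\mu_*}\Big(\eta\sum_{u\in E}|d_u|-2j\Big)\ge2\eta\sum_{u\in E}|d_u|-5j.$$

Combining these estimates, we obtain

$$\operatorname{tr}g(M)-\operatorname{tr}g(L)\ge2\eta\sum_{|d_u|\le1}|d_u|-6\sum_u\min\{d_u^2,1\}.$$

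Apply this inequality to $(L/s,D/s)$, and integrate against $s^{q-1}ds$ over $(0,\infty)$. The result is

$$\frac\pi{\sin\pi q}\,\Phi_q(L,D)\ge\Big[\frac{2\eta}{1-q}-6\Big(\frac1q+\frac1{2-q}\Big)\Big]\sum_u|d_u|^q.$$

The bracket is positive whenever $\eta>6(1-q)/q$. $\square$

**Proof of Lemma 4.** By (5), $\rho(1-k-\mu)\ge\ell-\mu\ge\ell+\mu-1>0$ and $z>y$. Hence, $\sigma>0$.

Put $\omega=y/z<1$, and at first allow positive real multiplicities. For $j=0,\ldots,r-1$, take

- $\omega^{-qj}$ blocks of type 1 at scale $\omega^j$;
- $\rho\,\omega^{-qj}$ blocks of type 2 at scale $\omega^j$;
- $\sigma(z\omega^j)^{-q}$ blocks of type 3 at scale $z\omega^j$ if $j\ge1$, and $\rho(1-k-\mu)/\mu$ such blocks if $j=0$.

For each eigenvalue of $D$, we sum $P_{uu}-\mu$ over the coordinates carrying that eigenvalue. At $-\omega^j$, the sum is

$$\omega^{-qj}\big[\ell-\mu+\rho(k-\mu)\big]=0.$$

At $z\omega^j=y\omega^{j-1}$, where $1\le j\le r-1$, it is

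$$(z\omega^j)^{-q}\big[\rho(1-k-\mu)z^q-(\ell+\mu-1)y^q-\mu\sigma\big]=0.$$

At $z$, the sum is zero. At the last eigenvalue $y\omega^{r-1}$, it is negative. Thus, the average of $P_{uu}$ on each eigenspace of $D$ is at most $\mu$.

Furthermore, $w_1=r$, $w_2=\rho r$, and $w_3/r\to\sigma$. Fix $r$ with $w_3<\sigma'r$. Approximate the multiplicities by positive rationals and clear denominators. The averages remain below $\mu'$, and the required strict bounds on $w_2/w_1$ and $w_3/w_1$ persist.

By the Schur–Horn theorem, a real symmetric matrix is orthogonally similar to one with constant diagonal. Apply this to the principal block of $P$ on each eigenspace of $D$, and let $O$ be the direct sum of the resulting orthogonal matrices. $\square$

**Proof of Theorem 3.** For $y>(1-\ell)/\ell$, put $\theta(\ell,y)=y/(\ell y-1+\ell)$. The matrix $\theta(\ell,y)P_\ell+\operatorname{Diag}(-1,y)$ has determinant zero and a positive second diagonal entry. It is therefore positive semi-definite of rank one. Adding the diagonal term changes the Schatten penalty by

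$$c(\ell,y)=\big(\theta(\ell,y)+y-1\big)^q-\theta(\ell,y)^q.$$

Let $\sigma_0$ be the value of $\sigma$ in (6) at $z=(1-k)/k$. We first show that, when $q<1$, the condition

$$c(\ell,y)+\sigma_0<0 \tag{10}$$

yields a counterexample of coherence below any given $\mu'>\mu$.

As $z\downarrow(1-k)/k$, we have $\theta(k,z)\to\infty$. The positive number $c(k,z)$ then tends to zero, because $q<1$. We can therefore choose $z$ and $\sigma'>\sigma$ with $c(\ell,y)+2\rho\,c(k,z)+\sigma'<0$. Take the direct sum from Lemma 4. Define $L$ on the three types of blocks by $a\theta(\ell,y)P_\ell$, $a\theta(k,z)P_k$, and $0$. Then, $D$ is admissible, and

$$\Phi_q(L,D)=c(\ell,y)w_1+c(k,z)w_2+w_3<0.$$

Replacing $L$ by $OLO^T$ preserves both facts and makes the coherence smaller than $\mu'$.

(i) Choose $\varepsilon>0$ with $\varepsilon^q<q/2$. Put $\ell=1/2+\varepsilon$, $y=1-2\varepsilon$, and $\mu=1/2$. Then, $\theta(\ell,y)=1/\varepsilon$, and concavity gives

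$$c(\ell,y)\le-2q\varepsilon^{2-q}<-4\varepsilon^2.$$

As $k\uparrow1/2$, we have $\sigma_0\to2\varepsilon(1-y^q)\le4\varepsilon^2$. Hence, (10) holds for some $k<1/2$. With this $k$ fixed, (5) and (10) remain valid for some $\mu<1/2$. Now, take $\mu'=1/2$.

(ii) Choose $t\in(t_*,1)$ with $2t/(1+t)^2<\mu'$, and set

$$\ell=\frac1{1+t},\qquad k=\frac t{1+t},\qquad\mu=2\ell k.$$

Then, $\ell-\mu=1-k-\mu=\ell(\ell-k)$ and $\mu-k=\ell+\mu-1=k(\ell-k)$. So (5) holds for $y\in(t,1)$ and $z>1/t$. At $q=1$, we have $c(\ell,y)=y-1$, and

$$\lim_{y\downarrow t}\,(y-1+\sigma_0)=\frac{(1-t)(1-t^4-2t^3)}{2t^3}<0. \tag{11}$$

Fix $y>t$ close to $t$. By continuity, (10) holds for all $q$ sufficiently close to $1$. $\square$

**Proof of Theorem 4.** Theorems 1 and 3(i) give the bounds and the limit at $0$. Theorems 2 and 3(ii) give the limit at $1$. $\square$

**Proof of Theorem 5.** Extend $f$ affinely to the negative half-line. The function $\operatorname{tr}f(\cdot)$ is then differentiable, with gradient $f'(L)$ at $L$.

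(i) Since $0\le f'\le f'(0)$, we can write $f'(L)=f'(0)(I-K)$ with $0\preceq K\preceq P$. For admissible $D$, Lemma 3 gives

$$\operatorname{tr}f(L+D)-\operatorname{tr}f(L)\ge f'(0)\Big(1-\frac{\mu(L)}{\mu_*}\Big)\sum_u|d_u|-o(\|D\|_F).$$

The right side is positive for small $D\ne0$.

(ii) Use the parameters from the proof of Theorem 3(ii), with $q=1$. By (11), we can choose $y$, $z$, and $\sigma'>\sigma$ such that

$$y-1+2\rho(kz-1+k)+\sigma'<0.$$

Take the direct sum from Lemma 4. Write $P=\Pi_1+\Pi_2$, where $\Pi_i$ collects the blocks of type $i$, and put $L=\eta\Pi_1+\eta^{-1}\Pi_2$. For each $\eta>0$, the block computation in the proof of Theorem 3 shows that $L+sD\succeq0$ for small $s>0$. As $\eta\to0$,

$$\frac{\operatorname{tr}[f'(L)D]}{f'(0)}\to\operatorname{tr}[(I-\Pi_2)D]=(y-1)w_1+(kz-1+k)w_2+w_3<0.$$

For small $\eta$, the matrix $OLO^T$ has the required properties. $\square$
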